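\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath}

\begin{document}
\title{A Short Proof that Sparse Separable\\ Nonnegative Matrix Factorization is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof that Sparse Separable NMF is NP-Complete}
\institute{}
\maketitle

\begin{abstract}
Sparse separable nonnegative matrix factorization (SSNMF) asks for $r$ columns of a matrix such that every column is a nonnegative combination of at most $k$ of them.
Nadisic, Vandaele, Cohen and Gillis showed that it is NP-complete for every fixed $k \geq 2$, by encoding set cover with points on a line and a parabola.
We give a much shorter proof, which adapts a classical vertex cover gadget.
It uses a binary matrix, treats all $k \geq 2$ at once, and is verified by counting non-zero entries.
A separate projection argument shows that the problem remains hard with $k+1$ rows, the smallest number for which sparsity matters.

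\keywords{Nonnegative Matrix Factorization \and Sparsity \and Separability \and NP-completeness.}
\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) describes the columns of a data matrix $M \in \mathbb{R}_+^{m \times n}$ as additive mixtures of $r$ atoms.
In the exact case, one looks for $W \in \mathbb{R}_+^{m \times r}$ and $H \in \mathbb{R}_+^{r \times n}$ with $M = WH$.
The atoms are the columns of $W$, and $H$ holds the mixing weights.

\subsection{Separability and Sparsity}

Exact NMF is NP-hard~\cite{vavasis}.
It becomes tractable for \emph{separable} matrices, whose atoms can be taken among the data points~\cite{arora}: it then suffices to find the extreme rays of the cone spanned by the data.

An atom lying inside the cone of the others cannot be found in this way.
To detect such atoms, Nadisic, Vandaele, Cohen and Gillis~\cite{ssnmf} also require each data point to mix at most $k$ atoms.
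They call this model sparse separable NMF (SSNMF), and prove that it is NP-complete for every fixed $k \geq 2$.

\subsection{Contributions and Outline}

This note gives an elementary proof of their theorem.
\begin{itemize}
\item Section~\ref{sec:ssnmf} states the result and credits the ideas we build on.
\item Section~\ref{sec:red} describes a reduction from vertex cover, and Section~\ref{sec:analysis} verifies it. These two sections contain the whole proof.
\item Appendix~\ref{sec:rows} is a supplement. The theorem does not restrict the dimension, but the instances in~\cite{ssnmf} are low-dimensional, and we show how to give ours this property as well.
\end{itemize}

\section{Sparse Separable NMF}
\label{sec:ssnmf}

\subsection{Problem Statement and Complexity}

The \emph{support} of a vector is the set of positions of its non-zero entries.
A vector is \emph{$k$-sparse} if its support has at most $k$ elements.

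\begin{definition}
An index set $\mathcal{J}$ \emph{$k$-generates} $M$ if $M = M(:,\mathcal{J})H$ for some real matrix $H \geq 0$ with $k$-sparse columns.
\end{definition}

\begin{problem}[$k$-SSNMF]

\noindent Given: a nonnegative rational $m$-by-$n$ matrix $M$ and a positive integer $r \leq n$.

\noindent Question: is $M$ $k$-generated by some $\mathcal{J}$ with $|\mathcal{J}| \leq r$?
\end{problem}

Every superset of a $k$-generating set is $k$-generating, so asking for $|\mathcal{J}| = r$ gives the same problem.
The yes-instances are therefore the \emph{$k$-sparse $r$-separable} matrices of~\cite{ssnmf}.
That paper phrases the task as a \emph{search version}: given a yes-instance, find $\mathcal{J}$ and $H$.
We cover both versions.

\begin{theorem}[Nadisic et al.~\cite{ssnmf}, Theorem~1]\label{th:main}
For every fixed $k \geq 2$, $k$-SSNMF is NP-complete, and its search version is NP-hard.
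\end{theorem}

The proof is in Sections~\ref{sec:red} and~\ref{sec:analysis}.
It shows that hardness already holds for binary matrices with at most $k+1$ ones per column.
One can bound the number of rows instead, as we prove in Appendix~\ref{sec:rows}.

\begin{theorem}\label{th:rows}
For every fixed $k \geq 2$, $k$-SSNMF remains NP-complete for matrices with $k+1$ rows and integer entries bounded by a polynomial in $n$.
\end{theorem}

We rely on two classical results.
The first is Carath\'eodory's theorem~\cite[Chapter~7]{schrijver}: a nonnegative combination of finitely many vectors is also a nonnegative combination of a linearly independent subfamily of them.
The second is the NP-completeness of the following problem~\cite{karp}.

\begin{problem}[VERTEX-COVER]

\noindent Given: a simple graph $G = (V,E)$ with $V = \{1,\dots,p\}$ and a positive integer $K \leq p$.

\noindent Question: does $G$ have a \emph{vertex cover} of size at most $K$, that is, a set $C \subseteq V$ with $|C| \leq K$ that meets every edge?
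\end{problem}

\subsection{Related Work}

The only earlier proof of Theorem~\ref{th:main} that we know of is the original one~\cite[Appendix~A]{ssnmf}.
It reduces set cover to the case $k=2$.
Sets become points on a line, while elements and set--element incidences become points on a parabola.
One lemma uses estimates on the coordinates to show that the incidence points are distinct, a second determines the convex hull of the configuration, and a third translates collinear triples into covers.
Larger values of $k$ are obtained by a padding remark.
We keep the general plan of that proof, in which some columns are forced into $W$ and the remaining budget is spent on a cover.
The choice of coordinates, the two geometric lemmas and the padding are no longer needed.

Our gadget is adapted from Garey and Johnson's proof that \emph{ensemble computation} is NP-complete~\cite[Section~3.2.2]{gj}.
There, an edge $\{u,v\}$ is replaced by the set $\{a_0,u,v\}$, where $a_0$ is a new element, and this set is assembled from $\{a_0,u\}$ and $\{v\}$ when $u$ is in the cover.
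Our observation is that the same gadget, with $k-1$ new elements, works for sparse nonnegative combinations of data points.

The projection in Appendix~\ref{sec:rows} is an instance of a standard operation, the truncation of a linear matroid.
Marx~\cite{marx} gives a randomized algorithm for it, and Lokshtanov et al.~\cite{lmps} a deterministic one.
We need only the easy case of a constant target dimension, and we prove it directly.

\section{Proposed Reduction}
\label{sec:red}

Fix $k \geq 2$, and let $(G,K)$ be an instance of VERTEX-COVER.
Set $m = p+k-1$, and let $e_1,\dots,e_m$ be the unit vectors of $\mathbb{R}^m$.
For a nonempty set $S \subseteq V$, define
\[
x_S = \sum_{v \in S} e_v + (e_{p+1} + \dots + e_{p+k-1}).
\]
The columns of $M$ are
\begin{itemize}
\item the unit vectors $e_1,\dots,e_m$;
\item for each $v \in V$, the vertex column $x_{\{v\}}$, which has $k$ ones;
\item for each $\{u,v\} \in E$, the edge column $x_{\{u,v\}}$, which has $k+1$ ones.
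\end{itemize}
The number of atoms is $r = m + K$.

\paragraph{Illustration.}
Let $k=2$ and $K=1$, and let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$.
Then $r=5$ and
\[
M = \left(\begin{array}{cccc|ccc|cc}
1&0&0&0&1&0&0&1&0\\
0&1&0&0&0&1&0&1&1\\
0&0&1&0&0&0&1&0&1\\
0&0&0&1&1&1&1&1&1
\end{array}\right).
\]
The cover $\{2\}$ gives $W = [e_1,e_2,e_3,e_4,x_{\{2\}}]$.
The vertex columns are $e_v+e_4$ for $v=1,2,3$, and the edge columns are $x_{\{2\}}+e_1$ and $x_{\{2\}}+e_3$.

\section{Analysis of the Reduction}
\label{sec:analysis}

\subsection{Correctness}

\begin{lemma}\label{lem:equiv}
The matrix $M$ is $k$-generated by at most $m+K$ columns if and only if $G$ has a vertex cover of size at most $K$.
\end{lemma}

\begin{proof}
\textbf{The \emph{if} part.}
Given such a cover $C$, select the $m$ unit vectors and the columns $x_{\{u\}}$ with $u \in C$.
Every vertex column is a sum of $k$ unit vectors.
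Every edge can be written $\{u,v\}$ with $u \in C$, and then $x_{\{u,v\}} = x_{\{u\}} + e_v$ is a sum of $2 \leq k$ selected columns.

\smallskip\noindent
\textbf{The \emph{only if} part.}
Suppose that at most $m+K$ selected columns $k$-generate $M$.
Since nonnegative terms cannot cancel, a column used with positive weight to represent a vector $y$ has its support inside that of $y$.

Each $x_S$ has at least $k \geq 2$ ones, so the only column that can be used to represent $e_i$ is $e_i$ itself.
All $m$ unit vectors are thus selected, and the set
\[
C = \{\, \min S \ : \ x_S \text{ is selected} \,\}
\]
has at most $K$ elements.
Let $\{u,v\}$ be an edge.
The column $x_{\{u,v\}}$ has $k+1$ ones, so it is not a combination of $k$ unit vectors, and its representation uses some selected $x_S$.
Comparing supports gives $S \subseteq \{u,v\}$, so $C$ contains $u$ or $v$.
\qed
\end{proof}

\subsection{Computational Cost}

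\begin{proof}[of Theorem~\ref{th:main}]
The binary matrix $M$ has $m$ rows and $n = m+p+|E| \geq r$ columns, and is built in polynomial time.
By Lemma~\ref{lem:equiv}, $k$-SSNMF is NP-hard.

For membership in NP, consider any yes-instance.
By Carath\'eodory's theorem, each column can be represented with at most $k$ linearly independent selected columns.
Its weights are then the unique solution of a rational linear system, so they are rational and of polynomial size by Cramer's rule.
The resulting pair $(\mathcal{J},H)$ is a certificate that can be checked in polynomial time.

Finally, suppose that an algorithm solves the search version within a polynomial time bound on yes-instances.
Run it on $(M,r)$ up to that bound, and accept exactly when it returns a selection whose set $C$, defined as above, is a vertex cover of size at most $K$.
By Lemma~\ref{lem:equiv} and its proof, this decides VERTEX-COVER in polynomial time.
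\qed
\end{proof}

\section{Conclusion}

The hardness of SSNMF comes down to a count: $k$ unit vectors can produce a column with $k$ ones, but not a column with $k+1$ ones.
In our instances, the vertex columns are therefore reproduced at no cost, while each edge column needs an additional atom.
Sharing these atoms among the edges as well as possible is the vertex cover problem.

\appendix

\section{Proof of Theorem~\ref{th:rows}: Hardness with $k+1$ Rows}
\label{sec:rows}

We remove the rows one at a time.
Let $d = k+1$ and $T = dn^d+1$.
For $q > d$ and a positive integer $t$, let $P_t \colon \mathbb{R}^q \to \mathbb{R}^{q-1}$ be the linear map that adds $t^i$ times the last coordinate to the $i$th coordinate for $i = 1,\dots,d$, and then deletes the last coordinate.

\begin{lemma}\label{lem:proj}
Let $A$ be a $q$-by-$n$ matrix with $q > d$.
For some $t \in \{1,\dots,T\}$, the map $P_t$ is injective on every subspace spanned by at most $d$ columns of $A$.
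For any such $t$, the matrices $A$ and $P_tA$ have the same $k$-generating sets.
\end{lemma}

\begin{proof}
The kernel of $P_t$ is spanned by $w_t = (t,t^2,\dots,t^d,0,\dots,0,-1)^\top$.
By the Vandermonde determinant, any $d+1$ of the vectors $w_1,\dots,w_T$ are linearly independent.
Each subspace in the statement thus contains at most $d$ of them.
There are at most $n^d$ non-zero such subspaces, so some $w_t$ lies in none of them, which proves the first claim.

If $h \in \mathbb{R}^n$ is $k$-sparse, then $A(:,j) - Ah$ lies in the span of at most $d$ columns.
Hence $A(:,j) = Ah$ if and only if $P_tA(:,j) = P_tAh$, which proves the second claim.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:rows}]
Take the matrix $M$ of Section~\ref{sec:red}.
We may assume $p \geq 2$, so that $d \leq m \leq n$.
Applying Lemma~\ref{lem:proj} $m-d$ times gives a nonnegative integer matrix with $d$ rows and the same $k$-generating sets as $M$.
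Rows after the $d$th stay binary until they are deleted, so each step increases an entry by at most $T^d$.
All entries therefore remain at most $1+nT^d$, which is polynomial in $n$ for fixed $k$.
At each step, a suitable $t$ is found in polynomial time by trying $t = 1,\dots,T$ and checking that $P_t$ preserves the rank of every set of at most $d$ columns.
Hardness now follows from Lemma~\ref{lem:equiv}, and membership in NP from Theorem~\ref{th:main}.
\qed
\end{proof}

\begin{remark}
Unless $\mathrm{P} = \mathrm{NP}$, the number $k+1$ cannot be lowered.
With at most $k$ rows, Carath\'eodory's theorem makes the sparsity constraint redundant, and the problem is ordinary separable NMF.
For $k=2$, scaling the columns in Theorem~\ref{th:rows} to have unit sum gives points in a plane and convex combinations of pairs, which is the setting of the reduction in~\cite{ssnmf}.
\end{remark}

\end{document}
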